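# Size and accuracy of subsets of the stability region of the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Libura, van der Poort, Sierksma and van der Veen used tolerances and $k$-best tours to construct subsets of the stability region of an optimal traveling salesman tour. We ask how good such a subset can be if it is described by a linear or semidefinite program of size $s$. A subset has *loss* at most $\alpha$ if, for every edge set $X$, it contains the $l_\infty$ stability balls of $X$ shrunk by the factor $\alpha$. On $n$ cities, the tolerances alone give loss $2n$, and a linear program with $s\ge n^2$ inequalities gives loss $O(1+n\log n/\log s)$. Our main result is an almost matching lower bound. For every large $n$ there is a metric instance, with a unique optimal tour, on which every subset of size $s\ge2$ has loss at least $n^{1-o(1)}/\log s$. The bound uses no complexity assumption, and the subset may be constructed with unlimited computation.

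## 1. Introduction

After solving an instance of the Traveling Salesman Problem (TSP), one would like a short description of changes in the edge lengths that leave the solution optimal. The set of all such length vectors, the *stability region*, is too complicated for this purpose. Libura et al. [14] therefore constructed subsets of it from tolerances and from the $k$ shortest tours. They also bounded the *stability radius* of an arbitrary edge set $X$, which is the amount by which all lengths in $X$ may change simultaneously.

The stability radius goes back to Leontev [12], and tolerances for the TSP were studied by Libura [13]. Van Hoesel and Wagelmans [19] and Chakravarti and Wagelmans [4] relate the computation of these quantities to the optimization problem itself. Tolerances of sets are treated by Jäger and Turkensteen [8]. Computational hardness, however, leaves open whether a good subset with a short description exists.

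Lower bounds on descriptions come from the theory of extended formulations. We refer to Fiorini et al. [6] and Braun et al. [2] for linear programs, and to Lee et al. [11] for semidefinite programs. Walter and Weltge [20] observe that exact linear descriptions of the cone at a vertex of the TSP polytope have superpolynomial size. Recently, exponential semidefinite bounds were proved for matchings by OpenAI [17] and, using the noise operator, for constraint satisfaction by Kothari and Lin [10]. The paper [5] obtains such bounds from bounded independence, including for approximating the metric TSP within constant factors slightly above 1.

The question of this paper is how far the subsets of [14] can be improved when *any* linear or semidefinite program of size $s$ is allowed. We measure a subset by the largest factor by which it underestimates a stability radius. For $n^2\le s\le 2^n$, the best factor that can be guaranteed on $n$ cities turns out to be
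$$n^{1+o(1)}/\log s .$$
The upper bound is elementary (Section 3). The lower bound is the main result (Section 4). It shows that, in the worst case, no program of polynomial size improves by more than a factor $n^{o(1)}$ on a box made from the tolerances. We know of no earlier lower bound for this question.

The analytic part of the proof combines noise with bounded independence. It belongs to the circle of ideas in [5, 10, 11], and we claim no priority for that method. We prove the version for large alphabets that we need. The new ingredient is the instance. An encoding in which only $O(n)$ edges are perturbed cannot give a bound beyond $O(\sqrt n)$ (Theorem 4). To reach $n^{1-o(1)}$, we force the short tours to use a small family of matchings that is nevertheless spread over $n^{2-o(1)}$ edges.

## 2. Definitions and basic results

Let $E$ be the edge set of the complete graph $K_n$, $n\ge4$, and let $m=|E|$. Tours are regarded as edge sets, and $L_c(H)=\sum_{e\in H}c(e)$ for $c\in\mathbb R^E$. Fix a length vector $d$ and an optimal tour $H_1$. Put $g(H)=L_d(H)-L_d(H_1)$, and write $H\otimes H_1$ for the symmetric difference. Logarithms are to base 2.

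The stability region is
$$S=\{c\in\mathbb R^E: L_c(H_1)\le L_c(H)\text{ for all tours }H\}.$$
For $X\subseteq E$ and $r\ge0$, let $K(X,r)$ be the set of vectors $d+\Delta$ with $|\Delta(e)|\le r$ on $X$ and $\Delta(e)=0$ elsewhere. It is a *stability ball* if it lies in $S$. The supremum of such $r$ is the stability radius of $X$. The stability radius of $\{e\}$ is denoted by $t(e)$ and is the smaller of the two tolerances of $e$. We use the following known description.

**Theorem 1** (Libura [13]; Libura et al. [14, Theorem 17]). *$K(X,r)\subseteq S$ if and only if $r\,|X\cap(H\otimes H_1)|\le g(H)$ for all tours $H$. In particular, $t(e)=\min\{g(H):e\in H\otimes H_1\}$, where $\min\emptyset=\infty$.*

A *region of size $s$* is a subset $P$ of $S$ that is a linear image of a set $\{z\in\mathcal A:F(z)\succeq0\}$. Here $\mathcal A$ is a finite-dimensional affine space, and $F$ is an affine map into the symmetric matrices of order at most $s$. Diagonal maps $F$ give the linear programs with $s$ inequalities and any number of equations and auxiliary variables. The coefficients may depend on $d$ in any way.

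For $\alpha\ge1$, we say that $P$ has *loss at most $\alpha$* if
$$K(X,r)\subseteq S\quad\Longrightarrow\quad K(X,r/\alpha)\subseteq P \tag{1}$$
for all $X\subseteq E$ and $r\ge0$. If (1) is required only for subsets $X$ of a given set $Y$, we speak of the *loss on $Y$*.

This model covers the constructions of [14]. The tolerance regions defined there are generated by $O(m)$ points and directions, so they have size $O(n^2)$. Given $k$ best tours, let $L_k$ be the largest value of $g$ among them. Require that none of these tours is shorter than $H_1$ under $d+\Delta$, and that $\sum_{e\in H_1}|\Delta(e)|$ plus the sum of the $n$ largest values $|\Delta(e)|$ is at most $L_k$. This defines a region of size $k+O(n^2)$ that contains every ball certified by [14, Theorem 18].

**Example.** Let $d$ be 0 on $H_1$ and 1 elsewhere. Then $g(H)=|H\otimes H_1|/2$, so $E$ has stability radius $1/2$. Exchanges of two edges show that $t(e)=2$ for every $e$. By [14, Theorem 11], the tolerance region contains $K(E,r)$ only if $r\le2/m$. Its loss is therefore at least $n(n-1)/8$.

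A *factorization of order $R$* of a nonnegative matrix $(\varphi(a,v))$ consists of positive semidefinite (psd) matrices $A(a),B(v)$ of order at most $R$ with $\varphi(a,v)=\operatorname{Tr}A(a)B(v)$. The following link with regions is standard [6, 7].

**Lemma 2.** *Let $P$ have size $s$, let $d_a$ be points of $P$, and let $\theta_v$ be linear functions that are nonnegative on $P$. Then $(\theta_v(d_a))$ has a factorization of order $s+1$.*

**Proof.** Replace $\mathcal A$ by the affine hull of the feasible set, and take a relative interior point $z_0$ of that set. The kernel of $F(z_0)$ lies in the kernel of $F(z)$ for every feasible $z$, and hence for every $z\in\mathcal A$. After removing this kernel we have $F(z_0)\succ0$.

By semidefinite duality, $\theta_v$, viewed as a function on $\mathcal A$, equals $\operatorname{Tr}F(z)B_v+\mu_v$ for some $B_v\succeq0$ and $\mu_v\ge0$. Let $z_a$ be a feasible preimage of $d_a$. Take $A(a)=F(z_a)\oplus1$ and $B(v)=B_v\oplus\mu_v$. □

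## 3. Constructing regions from tolerances

The quadratic loss in the example can always be reduced to a linear one, and further inequalities reduce it more.

**Theorem 3.** *For every $d$ and every integer $1\le j\le2n$, there is a region given by at most $n^{2j}$ linear inequalities with loss at most $2n/j$. For $j=1$ it is the box $|\Delta(e)|\le t(e)/(2n)$, $e\in E$.*

**Proof.** For $Y\subseteq E$, put $t(Y)=\min\{g(H):Y\subseteq H\otimes H_1\}$. Let $P$ consist of the vectors $d+\Delta$ with
$$\sum_{e\in Y}|\Delta(e)|\le\frac{j}{2n}\,t(Y)\qquad\text{whenever }1\le|Y|\le j .$$
Expanding the absolute values gives at most $(2m+1)^j\le n^{2j}$ inequalities.

Let $d+\Delta\in P$ and $H\ne H_1$. Let $Y$ consist of the $j$ edges of $H\otimes H_1$ with the largest $|\Delta(e)|$, or of all its edges if there are fewer than $j$. Since $|H\otimes H_1|\le2n$,
$$\sum_{e\in H\otimes H_1}|\Delta(e)|\le\frac{2n}{j}\sum_{e\in Y}|\Delta(e)|\le t(Y)\le g(H).$$
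Hence $P\subseteq S$.

If $K(X,r)\subseteq S$, then Theorem 1 gives $r|X\cap Y|\le t(Y)$ for all $Y$. Thus $K(X,rj/(2n))\subseteq P$. □

When few edges are allowed to change, an ellipsoid does better.

**Theorem 4.** *For every $d$ and every nonempty $Y\subseteq E$, there is a region of size $|Y|+1$ whose loss on $Y$ is at most $\sqrt{|Y|}$.*

**Proof.** Let $\mathcal K$ be the set of vectors $\Delta$ supported on $Y$ with $\sum_{e\in H\otimes H_1}|\Delta(e)|\le g(H)$ for all $H$. Then $d+\mathcal K$ lies in $S$ and contains every stability ball with $X\subseteq Y$.

Coordinates with $t(e)=0$ vanish on $\mathcal K$, and those in $Y$ with $t(e)=\infty$ are free. In the remaining coordinates $\mathcal K$ is a centrally symmetric convex body. By John's theorem [9], it contains a centered ellipsoid whose dilate by $\sqrt{|Y|}$ contains the body. This ellipsoid is described by a matrix inequality of order at most $|Y|+1$. □

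## 4. Bounding the loss of arbitrary regions

In this section we prove that Theorem 3 is nearly best possible, even for semidefinite programs. One instance serves for all sizes.

**Theorem 5.** *There is a constant $C$ such that, for every sufficiently large $n$, there is a length vector $d$ on $K_n$ with the following properties.*

1. *The lengths are positive integers bounded by a fixed polynomial in $n$. They satisfy the triangle inequality, and the optimal tour is unique.*
2. *If a region of size $s\ge2$ has loss at most $\alpha$, then*
$$\alpha\ \ge\ \frac{n}{2^{C\sqrt{\log n\,\log\log n}}\ \log s}.$$

In Section 4.1 we construct a family of matchings, all of which meet a typical test matching in few edges. In Section 4.2 we show that a small factorization cannot certify this fact. In Section 4.3 we turn the family into the short tours of a TSP instance.

### 4.1. Monotone matchings

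Let $b,h$ be positive integers, and put $q=2^b$, $Q=2q$ and $N=q^h$. A *node* is a word of length between 1 and $h$ over $\{0,\dots,q-1\}$. The number $M$ of nodes satisfies $N\le M\le2N$. The words of length $h$ are the *leaves*, which we number $1,\dots,N$ in lexicographic order. Let $\Omega=\{0,\dots,q-1\}^M$ be the set of labelings of the nodes, with the uniform distribution.

For $a\in\Omega$ and a leaf $i=i_1\cdots i_h$, write $a_k=a(i_1\cdots i_k)$ and define
$$\pi_a(i)=\sum_{k=1}^h(Qi_k+a_k)\,Q^{h-k}. \tag{2}$$
This number lies in $J=\{0,\dots,Q^{h+1}-1\}$, and its digits in base $Q$ are
$$i_1,\quad a_1+i_2,\quad\dots,\quad a_{h-1}+i_h,\quad a_h .$$
If two leaves first differ in position $k$, then their images first differ in digit $k$, and in the same direction. Hence $\pi_a$ is strictly increasing.

Moreover, $i$ and $\pi_a(i)$ determine $a_1,\dots,a_h$. Therefore
$$f(a,v):=|\{i:\pi_a(i)=\pi_v(i)\}|$$
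is the number of leaves on all of whose $h$ prefixes $a$ and $v$ agree.

Put $\ell=\lceil\log M\rceil+2$ and $\mathcal D=\{1,2,4,\dots,N\}$, and identify labels with strings of $b$ bits. The next lemma is a standard construction of bounded independence.

**Lemma 6.** *For each $D\in\mathcal D$ there is an $\mathbb F_2$-linear map from $16Db\ell$ bits to $\Omega$ with the following properties. Each output bit is a sum of $\ell$ input bits. In a uniform element of the image $\mathcal C_D$, any $4D$ or fewer labels are independent and uniform.*

**Proof.** We treat the $b$ bit positions separately, using disjoint inputs. Take $\ell$ groups of $16D$ input bits. Assign to each node the sum of one bit from each group, with all choices independent and uniform.

The linear forms of $k\le4D$ given nodes add up to zero only if, in every group, their choices can be split into equal pairs. There are at most $k^{k/2}$ pairings, so the probability is at most $(k/(16D))^{k\ell/2}\le2^{-k\ell}$. Since $\sum_{k\ge1}M^k2^{-k\ell}<1$, some choice makes any $4D$ or fewer forms linearly independent. Their values are then independent and uniform. □

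Put $\gamma=20(h+1)b\ell$. Call $a\in\Omega$ *good* if $f(a,v)\le\gamma D$ for all $D\in\mathcal D$ and $v\in\mathcal C_D$, and *bad* otherwise. Almost all labelings are good.

**Lemma 7.** *A uniform labeling is bad with probability at most $N^{-4}$.*

**Proof.** Fix $v$. Let $Z_k$ count the nodes of length $k$ on all of whose prefixes $a$ and $v$ agree, with $Z_0=1$. Given $Z_k$, the variable $Z_{k+1}$ is binomial with parameters $qZ_k$ and $1/q$. Thus
$$\mathbb E[\exp(\theta Z_{k+1})\mid Z_k]\le\exp\big((\exp\theta-1)Z_k\big).$$
For $\theta=1/(k+2)$ we have $\exp\theta-1\le\theta/(1-\theta)=1/(k+1)$. By induction, $\mathbb E\exp(Z_h/(h+1))\le\exp(1)$.

Since $Z_h=f(a,v)$, the event $f(a,v)>\gamma D$ has probability at most $\exp(1-20Db\ell)$. Also $|\mathcal C_D|\le\exp(12Db\ell)$. So $a$ is bad with probability at most
$$\sum_{D\ge1}\exp(1-8Db\ell)\le6(4N)^{-8}\le N^{-4}.\qquad\square$$

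### 4.2. Factorizations

Choose a real orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{q-1}$ of the functions of one uniform label. The products $\psi_\sigma(x)=\prod_u\psi_{\sigma(u)}(x(u))$ form an orthonormal basis of the functions on $\Omega$. Let $|\sigma|$ be the number of nonzero entries of $\sigma$.

The $\psi_\sigma$ with $|\sigma|\le D$ span the functions of *degree at most $D$*, that is, the sums of functions of at most $D$ labels. The orthogonal projection of $G$ on this space is $G^{\le D}$, and $G^{>D}=G-G^{\le D}$. For matrix-valued $G$ we put $\|G\|_k=(\mathbb E\|G(x)\|_{\mathrm F}^k)^{1/k}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

The *noise operator* is $U_\rho G(x)=\mathbb E\,G(a)$, where each label of $a$ is independently copied from $x$ with probability $\rho$ and is uniform otherwise. It multiplies $\psi_\sigma$ by $\rho^{|\sigma|}$.

We use the following theorem of Bourgain [1]; see also [16, Section 10.4]. There is an absolute constant $\kappa\ge1$ such that every real function $G$ on a finite product probability space satisfies
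$$\|G^{\le D}\|_6\le\kappa^D\|G\|_6 . \tag{3}$$
The same holds for matrix-valued $G$. To see this, apply (3) to the inner product of $G$ with a standard Gaussian matrix and average the sixth powers.

We fix the parameters
$$w=32\kappa^6,\qquad\beta=\log(Mq)\ge2,\qquad p=\frac{\beta}{\beta-1},\qquad\rho=\frac1{4w^2\beta}.$$
Then $1<p\le2$, $\rho\le1/2$ and $4w^2\rho\le p-1$.

Our aim is to show that noise makes a psd function nearly a square of low degree. We begin with a single label. Put $w_0=1$ and $w_i=w$ for $i\ge1$.

**Lemma 8.** *Let $A(y)$, $0\le y<q$, be psd matrices with mean $\bar A$. There is a psd block matrix $W=(W_{ij})_{0\le i,j<q}$ such that $\operatorname{Tr}W^p\le\mathbb E\operatorname{Tr}A(y)^p$ and, for all $y$,*
$$(1-\rho)\bar A+\rho A(y)=\sum_{i,j}\frac{\psi_i(y)\psi_j(y)}{\sqrt{w_iw_j}}\,W_{ij}.$$

**Proof.** By restricting to the range of $\bar A$, we may assume that $\bar A\succ0$. Expand
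$$G(y):=\big((1-\rho)\bar A+\rho A(y)\big)^{1/2}=\sum_i\psi_i(y)G_i ,$$
and put $W_{ij}=\sqrt{w_iw_j}\,G_iG_j$. The $G_i$ are symmetric, so $W$ is a Gram matrix, and the identity holds.

Let $V=\sum_{i\ge1}G_i^2$. Since $\sum_iG_i^2=\mathbb E\,G(y)^2=\bar A$, we have $0\preceq V\preceq\bar A$. The nonzero eigenvalues of $W$ are those of $\sum_iw_iG_i^2=\bar A+(w-1)V$. The function $x^{p-1}$ is operator monotone, and hence
$$\operatorname{Tr}W^p-\operatorname{Tr}\bar A^p=p\int_0^{w-1}\operatorname{Tr}\big[(\bar A+\theta V)^{p-1}V\big]\,d\theta\le pw^2\operatorname{Tr}[\bar A^{p-1}V]. \tag{4}$$
We also have
$$V\preceq V+(G_0-\bar A^{1/2})^2=\mathbb E\,(G(y)-\bar A^{1/2})^2. \tag{5}$$

Fix $y$. Put $Z=A(y)-\bar A$, $A_\theta=\bar A+\theta Z$ and $\phi(\theta)=\operatorname{Tr}A_\theta^p$. For $0\le\theta<1$ we have $A_\theta\succeq(1-\theta)\bar A\succ0$. Let $Y_\theta$ be the derivative of $A_\theta^{1/2}$.

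Work in an eigenbasis of $A_\theta$, with eigenvalues $\lambda_i$. There $(Y_\theta)_{ij}=Z_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$, and
$$\phi''(\theta)=p\sum_{i,j}\frac{\lambda_i^{p-1}-\lambda_j^{p-1}}{\lambda_i-\lambda_j}\,Z_{ij}^2 ,$$
where the quotient is read as a derivative if $\lambda_i=\lambda_j$. The mean value theorem gives
$$\frac{\phi''(\theta)}{p(p-1)}\ge\sum_{i,j}\max(\lambda_i,\lambda_j)^{p-2}Z_{ij}^2\ge\operatorname{Tr}[A_\theta^{p-1}Y_\theta^2].$$

Now $G(y)-\bar A^{1/2}=\int_0^\rho Y_\theta\,d\theta$, and $\bar A^{p-1}\preceq2A_\theta^{p-1}$ for $\theta\le\rho$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\operatorname{Tr}\big[\bar A^{p-1}(G(y)-\bar A^{1/2})^2\big]
&\le\rho\int_0^\rho\operatorname{Tr}[\bar A^{p-1}Y_\theta^2]\,d\theta
\le\frac{2\rho}{p(p-1)}\int_0^\rho\phi''(\theta)\,d\theta\\
&\le\frac{4\rho}{p(p-1)}\int_0^1(1-\theta)\phi''(\theta)\,d\theta .
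\end{aligned}$$
The last integral equals $\phi(1)-\phi(0)-\phi'(0)$, and $\phi'(0)=p\operatorname{Tr}[\bar A^{p-1}Z]$ has mean zero over $y$. Averaging and using (4) and (5), we obtain
$$\operatorname{Tr}W^p-\operatorname{Tr}\bar A^p\le\frac{4w^2\rho}{p-1}\Big(\mathbb E\operatorname{Tr}A(y)^p-\operatorname{Tr}\bar A^p\Big).$$
The bracket is nonnegative by convexity, and its coefficient is at most 1. □

Applying this lemma to one label after another gives the required approximation.

**Lemma 9.** *Let $A$ map $\Omega$ to the psd matrices of order $R$ and trace at most 1. For every integer $D\ge1$ there is a psd-valued function $F$ of degree at most $2D$ with $\|U_\rho A-F\|_2\le3R^{1/4}2^{-D}$.*

**Proof.** Number the labels $x_1,\dots,x_M$. For $j=0,\dots,M$ we construct psd block matrices $W^{(j)}(x_{j+1},\dots,x_M)$, with blocks indexed by $\sigma,\tau\in\{0,\dots,q-1\}^j$. They will satisfy $\mathbb E\operatorname{Tr}(W^{(j)})^p\le1$, and the result of applying noise to the first $j$ labels of $A$ will equal
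$$\sum_{\sigma,\tau}w^{-(|\sigma|+|\tau|)/2}\,\psi_\sigma(x_1,\dots,x_j)\,\psi_\tau(x_1,\dots,x_j)\,W^{(j)}_{\sigma\tau}. \tag{6}$$

Start with $W^{(0)}=A$. To obtain $W^{(j+1)}$, fix $x_{j+2},\dots,x_M$ and apply Lemma 8 to the whole matrix $W^{(j)}$ as a function of $x_{j+1}$. The trace bound is preserved. So is the representation (6), since it is linear in $W^{(j)}$.

The final matrix $W=W^{(M)}$ is constant. Write $W_{\sigma\tau}=\Gamma_\sigma^{\mathsf T}\Gamma_\tau$ and $G=\sum_\sigma w^{-|\sigma|/2}\psi_\sigma\Gamma_\sigma$. Then $U_\rho A=G^{\mathsf T}G$, so $\|G(x)\|_{\mathrm F}\le1$ for all $x$.

At most $(Mq)^k=2^{\beta k}$ indices have $|\sigma|=k$. Hölder's inequality for traces, with exponents $\beta$ and $p$, gives
$$\sum_{|\sigma|=k}\operatorname{Tr}W_{\sigma\sigma}\le(R\,2^{\beta k})^{1/\beta}(\operatorname{Tr}W^p)^{1/p}\le R\,2^k .$$
Consequently
$$\|G^{>D}\|_2^2\le R\sum_{k>D}(2/w)^k\le R\,(16\kappa^6)^{-D}.$$

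Let $F=(G^{\le D})^{\mathsf T}G^{\le D}$, so that $U_\rho A-F=(G^{\le D})^{\mathsf T}G^{>D}+(G^{>D})^{\mathsf T}G$. By (3), both $\|G^{\le D}\|_6+\|G\|_6$ and $\|G^{>D}\|_6$ are at most $2\kappa^D$. Two applications of Hölder's inequality give
$$\|U_\rho A-F\|_2\le2\kappa^D\|G^{>D}\|_3\le(2\kappa^D)^{3/2}\|G^{>D}\|_2^{1/2}\le3R^{1/4}2^{-D}.\qquad\square$$

For good $a$ and $v\in\mathcal C_D$, the overlap $f(a,v)$ is at most $\gamma D$. The next theorem shows that a small factorization cannot certify any bound below $N\rho^h/6$.

**Theorem 10.** *Let $D\in\mathcal D$, $D\ge h$ and $\Lambda\ge1$. Suppose that the matrix $(\Lambda-f(a,v))$, with $a$ good and $v\in\mathcal C_D$, has a factorization of order $R\le2^{D/2}$. Then $\Lambda\ge N\rho^h/6$.*

**Proof.** We first rescale the factors (cf. [3]). Restrict all matrices to the sum of the ranges of the $A(a)$. Choose a matrix of largest determinant in the convex hull of the $A(a)$. After a congruence, and its inverse on the $B(v)$, this matrix is the identity $I$.

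The derivative of the determinant at $I$ in the direction $A(a)-I$ is nonpositive, so $\operatorname{Tr}A(a)\le R$. Since $I$ is a convex combination of the $A(a)$, we also have $\|B(v)\|_{\mathrm F}\le\operatorname{Tr}B(v)\le\Lambda$. Put $A(a)=0$ for bad $a$, and let
$$\varphi_0(a,v)=\operatorname{Tr}A(a)B(v)=\mathbf 1_{\rm good}(a)\,(\Lambda-f(a,v)).$$

For a function $\varphi$ on $\Omega\times\mathcal C_D$, define the linear functional
$$\mathcal L(\varphi)=\mathbb E_{v\in\mathcal C_D}\Big[\big(U_\rho\varphi(\cdot,v)\big)^{\le2D}(v)\Big].$$
By Lemma 6, a function of degree at most $2D$ has the same mean square on $\mathcal C_D$ as on $\Omega$. We use this fact to estimate $\mathcal L(\varphi_0)$ from both sides.

Lemma 9, applied to $A/R$, gives a psd-valued $F$ of degree at most $2D$ with $\|U_\rho A-F\|_2\le3R^{5/4}2^{-D}\le3$. Hence $(U_\rho A)^{\le2D}-F=(U_\rho A-F)^{\le2D}$ has root mean square at most 3 on $\mathcal C_D$. It follows that
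$$\mathcal L(\varphi_0)\ge\mathbb E_v\operatorname{Tr}F(v)B(v)-3\Lambda\ge-3\Lambda. \tag{7}$$

On the other hand, $\mathcal L(1)=1$. Since $f(\cdot,v)$ has degree at most $h$,
$$\mathcal L(f)=N\big(\rho+(1-\rho)/q\big)^h\ge N\rho^h .$$
A product $\varphi_1(a)\varphi_2(v)$ with $|\varphi_2|\le1$ satisfies $|\mathcal L(\varphi_1\varphi_2)|\le\|\varphi_1\|_2$. The function $f$ is a sum of $N^2$ such products with values in $\{0,1\}$, one for each leaf and each labeling of its prefixes. By Lemma 7,
$$\big|\mathcal L\big(\mathbf 1_{\rm bad}\cdot(\Lambda-f)\big)\big|\le(\Lambda+N^2)N^{-2}\le2\Lambda .$$
Thus $\mathcal L(\varphi_0)\le3\Lambda-N\rho^h$. Together with (7), this proves the theorem. □

### 4.3. The length vector

The matchings $\pi_a$ use $N^2$ different pairs $(i,j)$, and we cannot afford a gadget for each pair. We therefore let the graph control only the *range* of the matching. The lengths then select the increasing matching with that range. Put $\mathcal C_0=\{0\}$.

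**Lemma 11.** *There is an absolute constant $c_1\ge1$ with the following property. If $n\ge c_12^hq^{h+2}$, then $K_n$ has distinct edges $e_{ij}$ $(1\le i\le N,\ j\in J)$, a length vector $d$ as in Theorem 5(1), and a class of tours called regular, such that:*

1. *Every regular tour has a type $(D,v)$, with $D\in\mathcal D\cup\{0\}$ and $v\in\mathcal C_D$. Every such type occurs, and the optimal tour $H_1$ is regular of type $(0,0)$.*
2. *The edges $e_{ij}$ in a regular tour $H$ of type $(D,v)$ are exactly those with $j=\pi_v(i)$, and $nD\le g(H)\le nD+n$.*
3. *Every other tour has $g(H)\ge n^2$.*

**Proof.** *The formula.* Consider a Boolean circuit whose inputs are the inputs of all maps in Lemma 6, together with selector bits $z_D$, $D\in\mathcal D\cup\{0\}$. Exactly one selector is required to be true. The circuit computes the labeling $v$ produced by the selected map, with $v=0$ if $D=0$. This takes $O(|\mathcal D|Mb\ell)=O(Nb^3h^2)$ inputs and binary gates.

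The circuit also computes bits $y_j$, $j\in J$, that indicate the range of $\pi_v$. For a word $u$ of length $k$, define $I_u\subseteq\{0,\dots,Q^{h-k+1}-1\}$ by $I_u=\{v(u)\}$ if $k=h$, and by
$$I_u=\bigcup_{i=0}^{q-1}\big((v(u)+i)Q^{h-k}+I_{ui}\big)\qquad\text{if }k<h .$$
The empty word is given label 0, and by (2) its set is the range of $\pi_v$.

For each value of $v(u)$, each indicator bit of $I_u$ is a constant or a copy of a bit of some $I_{ui}$. After decoding $v(u)$, each bit therefore costs $O(q)$ gates. There are $\sum_kq^kQ^{h-k+1}\le2Q^{h+1}$ bits.

Introduce a variable for each gate, and add clauses for the gates and the selector condition. We obtain a formula in conjunctive normal form of total length $O(2^hq^{h+2})$. Its satisfying assignments realize exactly the types $(D,v)$ in (1).

*The graph.* We adapt the usual reduction to directed Hamiltonicity [18]. Let the variables be $x_1,\dots,x_\nu$. Take junction vertices $o_0,\dots,o_\nu$, a vertex for each clause, and a vertex $\eta_j$ for each $j\in J$.

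The *row* of $x_k$ is a path with arcs in both directions. Between its two end vertices, single *separator* vertices alternate with *pairs* of vertices, beginning and ending with a separator. There are arcs from $o_{k-1}$ to both ends, and from both ends to $o_k$. The two directions of the row represent the two truth values.

Each occurrence of a variable in a clause has its own pair $u,u'$ in the row, where $u$ precedes $u'$ in the direction that satisfies the literal. Add a *detour*, consisting of an arc from $u$ to the clause vertex and an arc from there to $u'$. The row of $y_j$ has one further pair, with a detour through $\eta_j$ in the direction "false".

Finally, take vertices $\xi_1,\dots,\xi_{N+1}$, which are new except that $\xi_1=o_\nu$ and $\xi_{N+1}=o_0$. Add the arcs $\xi_i\to\eta_j$ and $\eta_j\to\xi_{i+1}$ for all $1\le i\le N$ and $j\in J$.

Consider a Hamiltonian cycle of this digraph. A separator has only two neighbors, so it is adjacent to both on the cycle. Hence the two vertices of a pair are either consecutive on the cycle or joined by their detour. Each row is therefore traversed from end to end, and the directions define an assignment. Clause vertices can only be visited by detours, so the assignment is satisfying. Let its type be $(D,v)$.

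If $y_j$ is true, then $\eta_j$ is not visited by a detour, so its predecessor is one of $\xi_1,\dots,\xi_N$. Exactly $N$ of the $y_j$ are true. Thus, if $\eta_{j_i}$ is the successor of $\xi_i$, then $(j_1,\dots,j_N)$ is a permutation of $(\pi_v(1),\dots,\pi_v(N))$.

Conversely, every satisfying assignment gives a Hamiltonian cycle with $j_i=\pi_v(i)$ for all $i$. It takes one detour to each clause vertex and to each $\eta_j$ with $y_j$ false.

Replace each vertex $x$ by a path $x^-,x^0,x^+$, and each arc $x\to x'$ by the edge $\{x^+,x'^-\}$. The tours of this undirected graph correspond to the Hamiltonian cycles of the digraph. For suitable $c_1$ it has at most $n$ vertices. Subdivide one edge $\{x^-,x^0\}$ until it has exactly $n$, and regard it as a subgraph of $K_n$. Call its tours *admissible*.

Let $e_{ij}$ be the edge of the arc $\xi_i\to\eta_j$. For a variable $x$, let $e_x$ be the edge entering its row in the direction "true". An admissible tour contains $e_x$ exactly when $x$ is true.

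*The lengths.* By the rearrangement inequality, every admissible tour satisfies
$$\sum_{i=1}^Ni\,\pi_v(i)-\sum_{i=1}^Ni\,j_i\ge0, \tag{8}$$
with equality if and only if $j_i=\pi_v(i)$ for all $i$. The *regular* tours are the admissible tours that attain equality.

By (2), the first sum in (8) is an affine function of the bits of $v$, and these are recorded by edges $e_x$. The second sum equals $\sum_{e_{ij}\in H}ij$. So the left side of (8) is $L_c(H)$ plus a constant, for an integer vector $c$ on the subgraph with $|c(e)|\le n^3$. Set $c(e)=2n^4$ on all other edges of $K_n$. The minimizers of $L_c$ are then exactly the regular tours.

Fix a regular tour $H_1$ of type $(0,0)$, and define
$$d(e)=d_0+n^2c(e)+\sum_{D\in\mathcal D}nD\,\mathbf 1[e=e_{z_D}]+\mathbf 1[e\notin H_1].$$
A regular tour of type $(D,v)$ has $g(H)=nD+|H\setminus H_1|$. Every other tour has $g(H)\ge n^2$. Thus $H_1$ is the unique optimum.

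The constant $d_0$ does not affect $g$. A polynomially bounded integer $d_0$ makes all lengths positive and within a factor 2 of each other, which gives the triangle inequality. □

We can now prove the main result.

**Proof of Theorem 5.** Let $b=\lceil\sqrt{\log n\,\log\log n}\,\rceil$, and let $h$ be the largest integer with $c_12^hq^{h+2}\le n$. For large $n$ we have $1\le h\le(\log n)/b$ and $\beta\le\log n$. Hence
$$N>\frac{n}{c_12^{h+1}q^3}\ge n\,2^{-O(b)},\qquad\rho^h\ge2^{-O(b)},\qquad\gamma h\le2^{O(b)}. \tag{9}$$
Take $d$ from Lemma 11. For $a\in\Omega$, put $X_a=\{e_{i,\pi_a(i)}:1\le i\le N\}$. A regular tour of type $(D,v)$ contains exactly $f(a,v)$ edges of $X_a$.

We claim that $K(X_a,n/(2\gamma))\subseteq S$ for every good $a$. We check the condition of Theorem 1 for each tour $H$.

- If $H$ is regular of type $(D,v)$ with $D\ge1$, then $g(H)\ge nD$. Since $0\in\mathcal C_D$, we have $|X_a\cap(H\otimes H_1)|\le f(a,v)+f(a,0)\le2\gamma D$.
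- If $H$ is regular of type $(0,0)$, then $X_a\cap(H\otimes H_1)$ is empty.
- If $H$ is not regular, then $g(H)\ge n^2$, while $|X_a|\le n$.

This proves the claim.

Let $P$ have size $s\ge2$ and loss at most $\alpha$, and put $\varepsilon=n/(2\gamma\alpha)$. For every good $a$, the region $P$ contains the vector $d_a$ obtained from $d$ by shortening each edge of $X_a$ by $\varepsilon$.

Let $D$ be the least power of 2 with $D\ge\max\{h,2\log(s+3)\}$. Then $D\le10h\log s$. We show that
$$\alpha\ge\frac{N\rho^h}{30\gamma D}. \tag{10}$$
If $D>N$, this follows from $\alpha\ge1$. So assume that $D\in\mathcal D$.

For each $v\in\mathcal C_D$, choose a regular tour $H^v$ of type $(D,v)$. The linear function $\theta_v(c)=(L_c(H^v)-L_c(H_1))/\varepsilon$ is nonnegative on $P$, and
$$\theta_v(d_a)=g(H^v)/\varepsilon-f(a,v)+f(a,0).$$
With $\Lambda=5\alpha\gamma D$, this gives
$$\Lambda-f(a,v)=\theta_v(d_a)+\big(4\alpha\gamma D-g(H^v)/\varepsilon\big)+\big(\alpha\gamma D-f(a,0)\big).$$
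The second term depends only on $v$, and it is nonnegative because $g(H^v)\le2nD$. The third depends only on $a$, and it is nonnegative because $a$ is good.

By Lemma 2, the matrix $(\Lambda-f(a,v))$ therefore has a factorization of order $s+3\le2^{D/2}$. Theorem 10 yields (10). Hence
$$\alpha\ge\frac{N\rho^h}{300\,\gamma h\log s},$$
and (9) completes the proof. □

As a consequence, both bounds of Section 3 have the right exponent.

**Corollary 12.** *The following hold as $n\to\infty$, uniformly in $s$.*

1. *For $n^2\le s\le2^n$, the best loss that regions of size $s$ can guarantee for all length vectors on $K_n$ is $n^{1+o(1)}/\log s$. The same is true if only linear programs are allowed.*
2. *For the instance of Theorem 5 there is a set $Y$ of $n^{2-o(1)}$ edges on which every region of size $s\ge2$ has loss at least $|Y|^{1/2-o(1)}/\log s$.*

**Proof.** (1) Theorem 3 with $j=\lfloor\log s/(2\log n)\rfloor$ gives a linear program with loss at most $8n\log n/\log s$. The lower bound is Theorem 5.

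(2) The proof of Theorem 5 uses only balls whose edge sets lie in $Y=\bigcup_aX_a$, and $|Y|=N^2=n^{2-o(1)}$. □

Part (2) may be compared with the result of Litvak et al. [15] that some symmetric convex bodies are poorly approximated by all projections of polytopes with few facets. Here the obstruction occurs inside the stability region of a single TSP instance.

## 5. Summary and conclusions

We have determined, up to a factor $n^{o(1)}$, the worst-case trade-off between the size of a subset of the stability region and the accuracy with which it gives the stability radii of all edge sets. The tolerance region of [14] can lose a factor of order $n^2$, and a box made from the same tolerances loses at most $2n$. Little more can be gained at reasonable size. For fixed $0<\delta\le1$, a guaranteed loss of $n^{1-\delta}$ requires size $2^{n^{\delta-o(1)}}$. In particular, any linear or semidefinite program of size polynomial in $k$ and $n$ that is built from the $k$ best tours loses at least $n^{1-o(1)}/\log(k+n)$ on our instance.

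The lower bound concerns one region that serves all edge sets $X$. For a single prescribed $X$, the largest stability ball is itself a small linear program. Our instance is metric, and we do not know whether the bound holds for planar Euclidean instances. It is also open whether the factor $2^{O(\sqrt{\log n\log\log n})}$ between the two bounds can be made polylogarithmic.
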